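# Guarantees for Schatten-$p$ Quasi-Norm Minimization from Restricted Isometry on Structured Matrices Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard restricted isometry property (RIP) guarantees for Schatten-$p$ quasi-norm minimization, $p\in(0,1]$, require the measurements to nearly preserve the norm of every low-rank matrix. We extend them to linear spaces of structured matrices, assuming the RIP only on the low-rank members of the space. One parameter of the space decides whether such a guarantee exists. For $J$ simultaneous rank and sparsity structures, the classical threshold and error bounds survive when $p\le 2/(J+1)$, at the cost of a constant factor in the RIP order. This exponent is sharp: above it, no RIP of any order is sufficient. For Hankel and Toeplitz matrices every $p\le1$ works. In particular, Schatten-$p$ minimization recovers tensors of low multilinear rank from the optimal order of Gaussian measurements, which nuclear norm minimization cannot do.

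## 1. Introduction

Many estimation problems ask for a matrix $X_0$ of approximately low rank, given $b=\mathcal A(X_0)+e\in\mathbb R^m$ with $\mathcal A$ linear and $\|e\|_2\le\epsilon$. Often $X_0$ is known to lie in a linear space $\mathcal S\subseteq\mathbb R^{n_1\times n_2}$. In system identification it is a Hankel matrix. In tensor recovery it is the block-diagonal matrix of the unfoldings of a tensor. Schatten-$p$ quasi-norm minimization ($p$SNM) then reads

$$\min_{X\in\mathcal S}\|X\|_p^p\quad\text{subject to}\quad\|\mathcal A(X)-b\|_2\le\epsilon, \tag{1}$$

where $\|X\|_p^p=\sum_i\sigma_i^p(X)$. The case $p=1$ is nuclear norm minimization (NNM).

The unstructured case $\mathcal S=\mathbb R^{n_1\times n_2}$ is well studied. Building on [2, 3], Malek-Mohammadi, Babaie-Zadeh and Skoglund [1] carried RIP conditions from $\ell_p$ minimization over to $p$SNM; see also [4, 5]. Their Theorem 2 states that if

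$$\delta_{2t}<\frac{(t/r)^{2/p-1}-1}{(t/r)^{2/p-1}+1} \tag{2}$$

for an integer $t\ge r$, then every solution $X^*$ satisfies

$$\begin{aligned}\|X_0-X^*\|_p&\le C_1\|X_0-X_0^{(r)}\|_p+D_1r^{\frac1p-\frac12}\epsilon,\\ \|X_0-X^*\|_F&\le C_2t^{\frac12-\frac1p}\|X_0-X_0^{(r)}\|_p+D_2\epsilon,\end{aligned} \tag{3}$$

with constants depending only on $p$, the isometry constant and $t/r$. Sharp thresholds are known for NNM [6], for $\ell_p$ minimization at order $2r$ [7], and for the matrix LASSO [8].

All these matrix results assume the RIP on every matrix of the given rank. At order $k\le\min(n_1,n_2)$, this forces $m\ge k(n_1+n_2-k)$. For Hankel matrices that is already at least $\dim\mathcal S$. It is therefore natural to ask whether the RIP on the low-rank members of $\mathcal S$ is enough. The usual proofs do not answer this, because they cut the error along its singular value decomposition (SVD), and the pieces leave $\mathcal S$.

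For NNM the answer can be negative, as the sample lower bounds for simultaneous structures show [9, 10]. Under a structured RIP, tensor hard thresholding converges given an extra assumption on its truncation step [11], and reweighted least squares converges locally [12]. The closest general work is that of Traonmilin and Gribonval [13]. They attach an admissible isometry constant to any cone and regularizer, which must then be bounded from below in each case. To our knowledge, no dimension-free guarantee for (1) has been derived from the structured RIP for the tensor, jointly sparse and low-rank, or Hankel models.

We give a criterion for every $\mathcal S$ that contains (2)–(3) as a special case, together with a converse. We then evaluate it for these models and find the exact range of admissible $p$ for tensor trains and Tucker tensors. The gain lies in the much weaker isometry hypothesis; we do not improve the sharp unstructured thresholds of [6, 7]. As in [1], the results concern global minimizers, and no claim is made about computing them when $p<1$.

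Section 2 states the results, Section 3 proves them, and Section 4 concludes.

*Notations.* Singular values are in decreasing order and padded with zeros. They form the vector $\sigma(X)$, and $X^{(r)}$ keeps the $r$ leading terms of the SVD. Note that $X^{(r)}$ need not lie in $\mathcal S$. Throughout, $p\in(0,1]$ and

$$\beta=2/p-1\ge1,\qquad \mathcal S_k=\{X\in\mathcal S:\operatorname{rank}X\le k\}.$$

From now on, $\delta_k$ is the least $\delta\ge0$ such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ for all $X\in\mathcal S_k$. The symbol $\oplus$ denotes a block-diagonal sum.

## 2. Main Results

### 2.1. A condition for arbitrary structures

We replace the truncated SVD by a random low-rank member of $\mathcal S$ that is correct on average.

**Definition 1.** For $W\in\mathcal S$, let $V_k(W)$ be the infimum of $\mathbb E\|Z-W\|_F^2$ over bounded random matrices $Z$ such that

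$$\mathbb EZ=W,\qquad Z\in\mathcal S_k,\qquad Z-Z'\in\mathcal S_k\quad\text{almost surely}.$$

Here $Z'$ is an independent copy of $Z$, and $\inf\emptyset=\infty$. Put

$$\mathcal K=\{W\in\mathcal S:\|W\|_F\le1,\ \|W-W^{(r)}\|_p\le r^{\beta/2}\},\qquad\theta_p(r,k)=\sup_{W\in\mathcal K}\sqrt{V_k(W)}.$$

**Theorem 1.** *Let $\mathcal S$ be any linear space of matrices and let $k\ge r\ge1$.*

*(a) Suppose that $\theta_p(r,k)\le\theta$ and*

$$\delta_k<\frac1{1+2\theta^2}. \tag{4}$$

*Put $\mu=\theta\sqrt{2\delta_k/(1-\delta_k)}<1$. For every $X_0\in\mathcal S$, every solution of (1) satisfies*

$$\begin{aligned}\|X_0-X^*\|_F^p&\le\frac{2\mu^pr^{p/2-1}\|X_0-X_0^{(r)}\|_p^p+\big(2\epsilon/\sqrt{1-\delta_k}\big)^p}{1-\mu^p},\\ \|X_0-X^*\|_p^p&\le2\|X_0-X_0^{(r)}\|_p^p+2r^{1-p/2}\|X_0-X^*\|_F^p.\end{aligned} \tag{5}$$

*In particular, every $X_0\in\mathcal S_r$ is the unique solution when $\epsilon=0$.*

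*(b) Let $X_0\in\mathcal S$ have rank $r$ and equal nonzero singular values. If $\delta\in(0,1)$ and $\theta_p(r,2k)>7\cdot2^{1/p}/\delta$, there is an operator with $\delta_k\le\delta$ for which $X_0$ does not solve (1) with $\epsilon=0$.*

Fix $p$ and consider a family of spaces containing matrices as in (b). Up to a factor two in the order, the family admits a common positive RIP threshold exactly when $\theta_p$ is bounded on it.

When $\theta^2=(r/t)^\beta$, condition (4) becomes

$$\delta_k<\frac{(t/r)^{2/p-1}}{(t/r)^{2/p-1}+2}. \tag{6}$$

Moreover $\mu r^{-\beta/2}=\sqrt{2\delta_k/(1-\delta_k)}\,t^{-\beta/2}$, so (5) yields (3).

**Proposition 1.** *If $\mathcal S=\mathbb R^{n_1\times n_2}$, then $\theta_p(r,2t)^2\le(r/t)^\beta$ for all integers $t\ge r$.*

The right-hand side of (6) exceeds that of (2). Theorem 1 therefore contains [1, Theorem 2].

### 2.2. RIP-based conditions

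We first treat objects with several structures at once.

**Definition 2.** Linear isometries $\mathcal L_1,\dots,\mathcal L_J$ from a Euclidean space $\mathcal T$ into matrix spaces are *compatible* if the following holds. For each $T\in\mathcal T$ and each $j$, there is an SVD $\mathcal L_j(T)=\sum_i\sigma_iu_iv_i^T$ such that every partial sum $\sum_{i\in I}\sigma_iu_iv_i^T$ equals $\mathcal L_j(T_I)$ for some $T_I\in\mathcal T$, and

$$\sigma(\mathcal L_{j'}(T_I))\le\sigma(\mathcal L_{j'}(T))\quad\text{entrywise, for all }j'.$$

Given positive integers $h_j$, the associated space $\mathcal S$ is the range of the isometry

$$\mathcal L(T)=\bigoplus_{j=1}^J(Jh_j)^{-1/2}\,I_{h_j}\otimes\mathcal L_j(T).$$

Then $\operatorname{rank}\mathcal L(T)=\sum_jh_j\operatorname{rank}\mathcal L_j(T)$, and (1) minimizes $\sum_jh_j^{1-p/2}\|\mathcal L_j(T)\|_p^p$. The $h_j$ balance ranks of different sizes and equal $1$ unless stated otherwise.

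Two kinds of maps on $\mathcal T=(\mathbb R^N)^{\otimes d}$ supply examples. An *unfolding* indexes its rows by a set of modes and its columns by the remaining modes. A *slice map* places the vectorized slices of one mode on a block diagonal, so that its singular values are the slice norms. Lemma 2 below shows that the following families are compatible.

- *Tucker tensors:* the $J=d$ unfoldings along single modes.
- *Tensor trains:* the $J=d-1$ unfoldings along $\{1,\dots,j\}$, $j<d$.
- *Sparse low-rank matrices* ($d=2$): the matrix itself and its row slice map ($J=2$), and optionally its column slice map ($J=3$).

**Theorem 2.** *Let $\mathcal S$ be associated with $J$ compatible maps, and let $r\ge\max_jh_j$. If*

$$p\le\frac2{J+1},$$

*then $\theta_p(r,2400Jt)^2\le(r/t)^\beta$ for all integers $t\ge r$. Hence (6) with $k=2400Jt$ implies (3) for all $X_0\in\mathcal S$.*

For $J=1$ this is the range $p\le1$ of [1]. The constant $2400$ is not optimized. The next result shows that the range of $p$ and the exponent in (6) are optimal.

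**Theorem 3.** *Let $d\ge3$ and $\delta\in(0,1)$.*

*(a) Consider tensor trains or Tucker tensors, with $p>2/d$. For every $k$ and all large $N$, there is an operator with $\delta_k\le\delta$ for which (1) with $\epsilon=0$ fails to recover a rank-one tensor.*

*(b) Consider Tucker tensors, with $2/(d+1)<p\le2/d$, and put*

$$\nu=\frac{\beta}{(d-1)\beta-d(d-2)}>1.$$

*There are $c,C>0$, depending only on $d,p,\delta$, with the following properties. If $k\ge Cr^\nu$, then $\delta_k\le\delta$ implies (4) with $\theta=\theta_p(r,k)$, for every $N$. If $r$ is a large multiple of $d$ and $k\le cr^\nu$, then for large $N$ some operator with $\delta_k\le\delta$ fails to recover a member of $\mathcal S_r$.*

*(c) In both formats, let $k\ge\varrho\ge1$ and $N\ge\varrho+2k$. Some operator with $\delta_k\le1-\frac14(\varrho/(2k))^\beta$ fails to recover uniquely a tensor whose $J$ ranks all equal $\varrho$.*

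For tensor trains $2/d=2/(J+1)$, so Theorem 2 is sharp for every $J\ge2$. For Tucker tensors of order three, the required RIP order is linear in $r$ when $p\le1/2$. It grows to $r^2$ at $p=2/3$, and beyond that point no order suffices.

Hankel matrices are not closed under SVD truncation. Nevertheless, they admit the whole range of $p$.

**Theorem 4.** *Let $\mathcal S$ be the space of real $n\times n$ Hankel matrices, or of real $n\times n$ Toeplitz matrices. Then $\theta_p(r,784t)^2\le r/t$ for all $p\in(0,1]$ and all integers $t\ge r$. Hence $\delta_{784t}<t/(t+2r)$ implies (5).*

The passage from vector conditions to matrix conditions in [1, Theorem 1] also has a structured counterpart. The thresholds are kept, the orders are multiplied by a constant, and the error bounds are those of Theorem 1.

**Corollary 1.** *Let $k_1,\dots,k_u\ge r$. Suppose that, for matrices $A$ of every size, the sparse-vector conditions $\delta_{k_i}(A)\le\eta_i$, $i\le u$, guarantee unique recovery of all $r$-sparse vectors by $\ell_p$ minimization. In the setting of Theorem 2, the conditions $\delta_{Kk_i}\le\eta_i$, $i\le u$, with $K=38400Ju^2$, imply (3) for some $t\ge r$.*

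Finally, let $\mathcal A(X)=m^{-1/2}(\langle G_i,X\rangle)_{i\le m}$, where the $G_i$ are independent standard Gaussian elements of $\mathcal S$.

**Corollary 2.** *In each row below, with probability at least $1-2e^{-cm}$, program (1) with $\epsilon=0$ recovers every member of the class. On the same event, (5) holds for all $X_0\in\mathcal S$ and $\epsilon\ge0$, with $\theta=1$ and $\delta_k\le1/4$.*

| Class | $r$ | Range of $p$ | Sufficient $m$ |
|---|---|---|---|
| Tucker ranks $\le\varrho$ | $d\varrho$ | $p\le2/(d+1)$ | $C_d(\varrho^d+N\varrho)$ |
| Tensor-train ranks $\le\varrho$ | $(d-1)\varrho$ | $p\le2/d$ | $C_dN\varrho^2$ |
| Rank $\le\varrho$, at most $s$ nonzero rows and $s$ nonzero columns | $4s$ | $p\le1/2$ | $C(\varrho s+s\log(eN/s))$ |
| Hankel or Toeplitz, rank $\le r$, $n\ge2$ | $r$ | $p\le1$ | $Cr\log n$ |

*In the third row $\varrho\le s\le N$, and the matrix itself has weight $h_1=\lceil s/\varrho\rceil$.*

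The first row matches the number of parameters up to a constant, whereas NNM needs order $\varrho N^{d-1}$ measurements [9]. In the third row, convex combinations of norms need order $\min(\varrho N,s^2)$ [10]. The last row includes NNM and removes a logarithm from the $r\log^2n$ bound of [14].

## 3. Proofs of results

### 3.1. Preliminaries

We use the concave Mirsky inequality, which also underlies [1].

**Lemma 1** ([4, 5]). *For matrices $A,B$ of equal size and $p\in(0,1]$,*
$$\sum_i|\sigma_i^p(A)-\sigma_i^p(B)|\le\|A-B\|_p^p.$$

Call two sets of modes $P,Q$ *non-crossing* if one of $P,P^c$ is contained in one of $Q,Q^c$.

**Lemma 2.** *Any family of slice maps and unfoldings along pairwise non-crossing sets is compatible.*

*Proof.* A partial SVD sum of the unfolding along $P$ is obtained from $T$ by an orthogonal projection acting on the modes in $P$. It is equally obtained by one acting on the modes in $P^c$.

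For the unfolding along $Q$, choose the projection that acts inside $Q$ or inside $Q^c$. That unfolding is then multiplied on one side by a projection, so no singular value increases. For a slice map, choose the projection that avoids its mode. It acts within each slice, so no slice norm increases.

A partial sum for a slice map deletes some slices. This multiplies every unfolding on one side by a projection and increases no slice norm. ∎

**Lemma 3.** *(i) If $W=W_0+\sum_{i\ge1}W_i$ is a finite sum with all $W_i\in\mathcal S_k$, then $V_{2k}(W)\le(\sum_{i\ge1}\|W_i\|_F)^2$.*

*(ii) Let $0\ne G\in\mathcal S_R$ with $R\ge r$. If $|\langle G,Z\rangle|\le\kappa\|G\|_F\|Z\|_F$ for all $Z\in\mathcal S_k$, then*
$$\theta_p(r,k)^2\ge(r/R)^\beta(\kappa^{-2}-1).$$

*Proof.* (i) Put $L=\sum_{i\ge1}\|W_i\|_F$, which we may assume positive. Take $Z=W_0+LW_i/\|W_i\|_F$ with probability $\|W_i\|_F/L$. This $Z$ is admissible at order $2k$, and $\mathbb E\|Z-W\|_F^2\le\mathbb E\|Z-W_0\|_F^2=L^2$.

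(ii) Let $W=(r/R)^{\beta/2}G/\|G\|_F$. Hölder's inequality gives $\|W\|_p\le R^{\beta/2}\|W\|_F=r^{\beta/2}$, so $W\in\mathcal K$. Every admissible $Z$ satisfies $\|W\|_F=\mathbb E\langle G,Z\rangle/\|G\|_F\le\kappa(\mathbb E\|Z\|_F^2)^{1/2}$. Now use $\mathbb E\|Z-W\|_F^2=\mathbb E\|Z\|_F^2-\|W\|_F^2$. ∎

**Lemma 4.** *If $W\in\mathcal K$ and $a\ge2r$ is an even integer, then*
$$\sum_{l\ge0}2^{l\beta/2}\|W-W^{(2^la)}\|_F\le5(2r/a)^{\beta/2}.$$

*Proof.* For $i\ge0$, let $b_i$ be the $\ell_p$ quasi-norm of the singular values with indices in $(2^{i-1}a,2^ia]$. All these indices exceed $r$, so $\sum b_i\le(\sum b_i^p)^{1/p}\le r^{\beta/2}$.

Each singular value with index in $(2^ia,2^{i+1}a]$ is at most $(2^{i-1}a)^{-1/p}b_i$. That group therefore has Euclidean norm at most $\sqrt2\,(2^{i-1}a)^{-\beta/2}b_i$. The sum in the statement is thus at most

$$\sqrt2\,(a/2)^{-\beta/2}\sum_ib_i\sum_{l\le i}2^{(l-i)\beta/2}\le\frac{\sqrt2}{1-2^{-1/2}}(2r/a)^{\beta/2},$$

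and the constant is below $5$. ∎

The next lemma is a finite form of the atomic decomposition of trace-class Hankel operators [15, 16]. The splitting into three parts follows Rochberg's treatment of the Paley–Wiener space [17].

Write $v_z=(1,z,\dots,z^{n-1})^T$. An *atom* is a matrix $\operatorname{Re}(\xi v_zv_z^T)/\|v_z\|_2^2$ with $|\xi|=1$ and $|z|\le1$, or such a matrix with both its rows and its columns reversed. Atoms are Hankel matrices of rank at most two and Frobenius norm at most one.

**Lemma 5.** *Every real $n\times n$ Hankel matrix $H$ is an integral of atoms against a positive measure of mass at most $7\|H\|_1$.*

*Proof.* Write $H_{ij}=x_{i+j}$ for $0\le i,j<n$, and let $\phi(y)=(1-|y|/n)_+$. For $0\le l\le2n-2$,

$$\phi(l+1)+\phi(l+1-n)+\phi(l+1-2n)=1.$$

Multiplying $x_l$ by these three weights gives $H=H^L+H^C+H^R$.

*The central part.* The $l$th antidiagonal has $n\phi(l+1-n)$ entries. With $f(z)=\sum_{ij}H_{ij}\bar z^{i+j}$ and normalized arc length $\lambda$, it follows that

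$$H^C=\int_{|z|=1}f(z)\,\frac{v_zv_z^T}{n}\,d\lambda(z).$$

Apply Cauchy–Schwarz and Parseval's identity to each SVD term of $H$. This gives $\int|f|\,d\lambda\le\|H\|_1$.

*The corners.* The values of $\phi$ at the integers are the Fourier coefficients of the Fejér kernel, which is a probability density. So $H^L$ is an average of matrices $zD_zHD_z$ with $|z|=1$ and $D_z=\operatorname{diag}(v_z)$. Hence $\|H^L\|_1\le\|H\|_1$.

The entries $x_l^L$ of $H^L$ vanish for $l\ge n-1$, and therefore

$$g(z):=\sum_{ij}(i+1)(j+1)H^L_{ij}\bar z^{i+j}=\sum_l\binom{l+3}3x_l^L\bar z^l.$$

Let $\alpha$ be normalized area on the unit disc. Since $3\int|z|^{2l}(1-|z|^2)^2d\alpha=\binom{l+3}3^{-1}$,

$$H^L=3\int g(z)(1-|z|^2)^2\,v_zv_z^T\,d\alpha(z).$$

As $\|v_z\|_2^2\le(1-|z|^2)^{-1}$, this representation has mass at most $3\int|g|(1-|z|^2)\,d\alpha$. For a real vector $y$,

$$\int\Big|\sum_i(i+1)y_i\bar z^i\Big|^2(1-|z|^2)\,d\alpha=\sum_i\frac{i+1}{i+2}y_i^2\le\|y\|_2^2.$$

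Cauchy–Schwarz on each SVD term of $H^L$ now bounds the mass by $3\|H\|_1$. Reversing rows and columns gives the same bound for $H^R$. Add the three representations and take real parts. ∎

We also need standard facts on Gaussian widths. For a cone $\Sigma$, let $\omega(\Sigma)=\mathbb E\sup\langle G,Z\rangle$, where $G$ is standard Gaussian and $Z$ ranges over the unit elements of $\Sigma$.

**Lemma 6.** *(i) If $m\ge C(\omega(\Sigma)^2+1)$, the Gaussian operator has isometry constant at most $1/4$ on $\Sigma$ with probability at least $1-2e^{-cm}$.*

*(ii) In $(\mathbb R^N)^{\otimes d}$, we have $\omega^2\le C_d(k^d+Nk)$ for Tucker ranks at most $k$, and $\omega^2\le C_dNk^2$ for tensor-train ranks at most $k$. For $N\times N$ matrices of rank at most $k$ with at most $s\le N$ nonzero rows and $s$ nonzero columns, $\omega^2\le C(ks+s\log(eN/s))$.*

Part (i) follows from the matrix deviation inequality [18, Section 9.1]. Part (ii) is Dudley's inequality [18, Section 8.1] applied to the covering bounds of [11] and [19, Lemma 3.1], with a union over supports in the last case.

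### 3.2. Proofs

*Proof of Theorem 1.* (a) Averaging the RIP over random sparse approximants is Maurey's method, and it is used in this way in [6, 20].

Put $W=X^*-X_0\in\mathcal S$ and $\delta=\delta_k$, so that $\|\mathcal A(W)\|_2\le2\epsilon$. Let $Z$ be admissible for $W$, and let $v=\mathbb E\|Z-W\|_F^2$. Then $\mathbb E\|Z\|_F^2=\|W\|_F^2+v$ and $\mathbb E\|Z-Z'\|_F^2=2v$. Hence

$$\|\mathcal A(W)\|_2^2=\mathbb E\|\mathcal A(Z)\|_2^2-\tfrac12\mathbb E\|\mathcal A(Z-Z')\|_2^2\ge(1-\delta)\|W\|_F^2-2\delta v.$$

By homogeneity, $\sqrt{V_k(W)}\le\theta M$, where $M=\max\{\|W\|_F,\ r^{-\beta/2}\|W-W^{(r)}\|_p\}$. Taking the infimum over $Z$ gives

$$\|W\|_F\le\frac{2\epsilon}{\sqrt{1-\delta}}+\mu M. \tag{7}$$

Let $\tau=\|X_0-X_0^{(r)}\|_p^p$. Since $X_0$ is feasible, Lemma 1 gives

$$\|X_0\|_p^p\ge\|X_0+W\|_p^p\ge\|X_0^{(r)}\|_p^p-\|W^{(r)}\|_p^p+\|W-W^{(r)}\|_p^p-\tau.$$

Therefore

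$$\|W-W^{(r)}\|_p^p\le\|W^{(r)}\|_p^p+2\tau,\qquad\|W^{(r)}\|_p^p\le r^{1-p/2}\|W\|_F^p,$$

where the second inequality is Hölder's. Together they prove the second bound in (5). They also give $M^p\le\|W\|_F^p+2r^{p/2-1}\tau$. Raise (7) to the power $p$, use subadditivity of $x\mapsto x^p$, and substitute this bound on $M^p$. Solving for $\|W\|_F^p$ gives the first bound.

(b) We use an oblique variant of the rank-one perturbations of the identity in [6, 21]. Normalize $\|X_0\|_F=1$, so that $\|X_0\|_p^p=r^{1-p/2}$.

Every $W\in\mathcal K$ has $\|W\|_p^p\le2r^{1-p/2}$. Multiplying a suitable $W\in\mathcal K$ by a number slightly below $2^{-1/p}$ gives $X_1\in\mathcal S$ with

$$\|X_1\|_p<\|X_0\|_p,\qquad\|X_1\|_F\le1,\qquad V_{2k}(X_1)>(7/\delta)^2.$$

Let $\mathcal B$ be the convex hull of $\{Z\in\mathcal S_k:\|Z\|_F\le1\}$. It is compact and symmetric. By Lemma 3(i) with $W_0=0$, we have $X_1\notin(7/\delta)\mathcal B$. Separation gives $Y$ with $|\langle Y,Z\rangle|\le\|Z\|_F$ on $\mathcal S_k$ and $\langle Y,X_1\rangle>7/\delta$.

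The matrix $H=X_1-X_0$ satisfies $\|H\|_F\le2$ and $\langle Y,H\rangle>6/\delta$. Identify $\mathcal S$ isometrically with $\mathbb R^m$ and define

$$\mathcal A(X)=X-\frac{\langle Y,X\rangle}{\langle Y,H\rangle}H.$$

On $\mathcal S_k$ we have $\|\mathcal A(Z)-Z\|_F\le\frac\delta3\|Z\|_F$, so $\delta_k\le\delta$. But $\mathcal A(X_1)=\mathcal A(X_0)$, and $X_1$ has the smaller objective value. ∎

*Proof of Proposition 1.* Let $W\in\mathcal K$ have singular values $\sigma_i$, and put $\lambda=t^{-1/p}r^{\beta/2}$. For $i>r$, set $\pi_i=\min(1,\sigma_i/\lambda)$. Then $\sum\pi_i\le\sum_{i>r}(\sigma_i/\lambda)^p\le t$.

The polytope $\{0\le\pi\le1,\ \sum\pi_i\le t\}$ has $0$–$1$ vertices. So there is a random set $I$ with $|I|\le t$ and $\mathbb P(i\in I)=\pi_i$. The matrix $Z=W^{(r)}+\sum_{i\in I}(\sigma_i/\pi_i)u_iv_i^T$ is admissible at order $2t$, and

$$\mathbb E\|Z-W\|_F^2=\sum_{0<\pi_i<1}\sigma_i^2(\pi_i^{-1}-1)\le\lambda^2t=(r/t)^\beta.\qquad∎$$

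*Proof of Theorem 2.* Let $W=\mathcal L(T)\in\mathcal K$. Fix an even integer $a\ge2r$ and put $a_j=\lceil a/h_j\rceil$, so that $a\le h_ja_j\le2a$. Call $U\in\mathcal T$ *small* if $\operatorname{rank}\mathcal L_j(U)\le a_j$ for all $j$. In that case $\mathcal L(U)\in\mathcal S_{2Ja}$.

*Truncation.* We use sequential truncation, as in the tensor SVDs of [22, 23]. For $l\ge0$, start from $T$ and, for $j=1,\dots,J$ in turn, keep the $2^la_j$ leading SVD terms under $\mathcal L_j$. Call the result $T_l$. By compatibility, $\operatorname{rank}\mathcal L_j(T_l)\le2^la_j$ for all $j$. In particular $T_0$ is small. Also $T_l=T$ for large $l$.

Again by compatibility, step $j$ removes a part of norm at most

$$\varepsilon_j=\|\mathcal L_j(T)-\mathcal L_j(T)^{(2^la_j)}\|_F.$$

The number $J^{-1}\sum\varepsilon_j^2$ is the squared norm left in $W$ after at least $2^la$ leading singular values are deleted from each of its $J$ blocks. It is therefore at most $\|W-W^{(2^la)}\|_F^2$. By Cauchy–Schwarz,

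$$\|T-T_l\|\le\sum_j\varepsilon_j\le J\|W-W^{(2^la)}\|_F.$$

So $\Delta_l=T_{l+1}-T_l$ satisfies

$$\|\Delta_l\|\le2J\|W-W^{(2^la)}\|_F,\qquad\operatorname{rank}\mathcal L_j(\Delta_l)\le3\cdot2^la_j.$$

*Splitting.* Cut $\Delta_l$ along its SVD under $\mathcal L_1$ into at most $3\cdot2^l$ pieces of rank at most $a_1$. Cut each piece in the same way under $\mathcal L_2$, using rank $a_2$, and continue up to $\mathcal L_J$. No rank increases along the way. Each cut is orthogonal, so it preserves the sum of squared norms.

We obtain $n_l\le(3\cdot2^l)^J$ small pieces, whose norms add up to at most $\sqrt{n_l}\|\Delta_l\|$. Since $T=T_0+\sum_l\Delta_l$, Lemma 3(i) gives

$$\sqrt{V_{4Ja}(W)}\le2J\sum_{l\ge0}\sqrt{n_l}\,\|W-W^{(2^la)}\|_F. \tag{8}$$

So far the restriction on $p$ has not been used.

*Summation.* The hypothesis $p\le2/(J+1)$ means $\beta\ge J$, so $n_l\le3^J2^{l\beta}$. By Lemma 4,

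$$\theta_p(r,4Ja)\le10J\,3^{J/2}(2r/a)^{\beta/2}.$$

Take $a=600t$, and note that $10J\,3^{J/2}\le300^{J/2}\le300^{\beta/2}$. ∎

*Proof of Theorem 3.* (a) Here $\beta<d-1$. The image under $\mathcal L$ of a rank-one tensor has $J$ equal nonzero singular values, and we may assume $k\ge J$. By Theorem 1(b), it suffices to show that $\theta_p(J,k)\to\infty$ as $N\to\infty$, for every fixed $k$.

For tensor trains, let $N\ge M^2$ and label $M^2$ basis vectors of each interior mode by pairs. Put

$$G=\sum_{x_1,\dots,x_J=1}^Me_{x_1}\otimes e_{(x_1,x_2)}\otimes\cdots\otimes e_{(x_{J-1},x_J)}\otimes e_{x_J}.$$

Then $\|G\|_F^2=M^J$, and each of the $J$ unfoldings has rank $M$.

Let $Z$ have tensor-train ranks at most $k$. Successive SVDs [22] give

$$Z_{i_1\dots i_d}=\sum_{\alpha_1,\dots,\alpha_J}C_1(i_1,\alpha_1)C_2(\alpha_1,i_2,\alpha_2)\cdots C_d(\alpha_J,i_d).$$

For $j\le J$, the core $C_j$ has at most $k$ orthonormal columns, indexed by $\alpha_j$, so $\|C_j\|_F\le\sqrt k$. Also $\|C_d\|_F=\|Z\|_F$.

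Grouping the indices into pairs $(\alpha_j,x_j)$ writes $\langle G,Z\rangle$ as a product of $d$ matrices. The $j$th matrix consists of distinct entries of $C_j$. Hence $|\langle G,Z\rangle|\le k^{J/2}\|Z\|_F$. Lemma 3(ii) with $R=JM$ gives

$$\theta_p(J,k)^2\ge M^{-\beta}\big((M/k)^J-1\big).$$

This tends to infinity with $M$, because $\beta<J$.

For Tucker tensors, let $G$ be standard Gaussian on an $M\times\cdots\times M$ block, with $M\le N$. Restricting a tensor to this block increases neither its ranks nor its norm. We have $\|G\|_F^2\ge M^d/4$ with probability at least $1/2$. By Lemma 6(ii) and Markov's inequality, some realization therefore satisfies the hypothesis of Lemma 3(ii) with $\kappa^2=C_d(k^d+Mk)/M^d$. Thus, whenever $dM\ge r$,

$$\theta_p(r,k)^2\ge\Big(\frac r{dM}\Big)^\beta\Big(\frac{M^d}{C_d(k^d+Mk)}-1\Big). \tag{9}$$

This holds for every $p$, and it tends to infinity with $M$ when $\beta<d-1$.

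(b) Now $d-1\le\beta<d$. Put $\zeta=(d-1)\beta-d(d-2)\ge1$, so that $\nu=\beta/\zeta$ and $\beta-\zeta=(d-2)(d-\beta)$.

Return to the splitting step in the proof of Theorem 2. Once the first $d-1$ ranks of a piece are at most $a$, its last rank is at most $a^{d-1}$. Using $\min(x,y)\le x^{\beta-d+1}y^{d-\beta}$, we get

$$n_l\le(3\cdot2^l)^{d-1}\min(3\cdot2^l,a^{d-2})\le3^d\,2^{l\beta}a^{\beta-\zeta}.$$

By (8) and Lemma 4, $\theta_p(r,4da)^2\le C_dr^\beta a^{-\zeta}$. This is below $(1-\delta)/(2\delta)$ once $a$ is a large enough multiple of $r^\nu$. Since $\theta_p(r,k)$ is nonincreasing in $k$, the first claim follows.

For the second claim, let $k\ge r$ and take $M=k^{d-1}$ in (9). This gives $\theta_p(r,k)^2\ge c_dr^\beta k^{-\zeta}-1$ for large $N$. So the inequality required in Theorem 1(b) holds at $k=\lfloor cr^\nu\rfloor$ if $c$ is small. This $k$ exceeds $r$ when $r$ is large. Take for $X_0$ the image of the superdiagonal tensor with $r/d$ ones. The resulting operator also serves for all smaller orders.

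(c) Let $T$ be superdiagonal, with $\varrho$ entries equal to $1$ and $2k$ entries equal to $z=(\varrho/(2k))^{1/p}$. These entries are the singular values of every unfolding. Hence $\|T\|_F^2\le2\varrho$, and the squared distance from $\mathcal L(T)$ to $\mathcal S_k$ is at least $kz^2$.

Let $\mathcal A$ be the orthogonal projection onto $\mathcal L(T)^\perp$. For a unit $Z\in\mathcal S_k$, the number $\|\mathcal A(Z)\|_2^2$ is the squared sine of the angle between $Z$ and $\mathcal L(T)$. It lies between $kz^2/(2\varrho)=\frac14(\varrho/(2k))^\beta$ and $1$. The part of $T$ formed by the ones and the negative of the remaining part have the same measurements and the same objective value. ∎

*Proof of Theorem 4.* Reversing the columns turns Toeplitz matrices into Hankel matrices, so we treat the latter.

Let $W\in\mathcal K$. For $i>r$ we have $\sqrt r\sigma_i\le1$, so $\sum_{i>r}\sqrt r\sigma_i\le\sum_{i>r}(\sqrt r\sigma_i)^p\le r$. Hence $\|W\|_1\le2\sqrt r$.

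By Lemma 5, $W$ is the mean of a random Hankel matrix of rank at most two and Frobenius norm at most $14\sqrt r$. Let $Z$ be the average of $196t$ independent copies. Both $Z$ and $Z-Z'$ have rank at most $784t$, and $\mathbb E\|Z-W\|_F^2\le196r/(196t)=r/t$. ∎

*Proof of Corollary 1.* Let the vector $w$ consist of $r$ ones and, for each $i\le u$, of $2k_i$ entries equal to $z_i=(r/(2uk_i))^{1/p}<1$. The $p$th powers of the latter entries add up to $r$. Therefore $\|w\|_2^2\le2r$, and unique recovery fails for $A=I-ww^T/\|w\|_2^2$. By assumption, $\eta_i<\delta_{k_i}(A)$ for some $i$.

Any support of size $k_i$ misses at least $k_i$ of the entries $z_i$. With $t=16u^2k_i$, this gives

$$1-\delta_{k_i}(A)\ge\frac{k_iz_i^2}{2r}=\frac1{4u}\Big(\frac r{2uk_i}\Big)^\beta\ge2(r/t)^\beta.$$

Thus $\eta_i<1/(1+2(r/t)^\beta)$. Since $Kk_i=2400Jt$, Theorem 2 applies. ∎

*Proof of Corollary 2.* Take $t=r$ in Theorem 2 or Theorem 4. Then $\theta=1$ is admissible, and (4) asks for $\delta_k<1/3$, with $k=2400Jr$ or $k=784r$. By Lemma 6(i), it remains to bound $\omega(\mathcal S_k)^2$.

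The first three rows follow from Lemma 6(ii). In the third row, a member of $\mathcal S_k$ comes from a matrix of rank at most $k/h_1=O(\varrho)$ with $O(s)$ nonzero rows and columns.

In the Hankel case, a unit $Z\in\mathcal S_k$ has $\|Z\|_1\le\sqrt k$. Lemma 5 gives

$$\omega(\mathcal S_k)\le7\sqrt k\ \mathbb E\sup_{B\text{ atom}}\langle G,B\rangle.$$

The atoms lie in the unit ball and form two $O(n^{3/2})$-Lipschitz images of the set $\{|\xi|=1,\ |z|\le1\}$. For $\varepsilon\le1$, they therefore have $\varepsilon$-nets of size at most $(Cn^{3/2}/\varepsilon)^3$. Dudley's inequality bounds the expectation by $C\sqrt{\log n}$. ∎

## 4. Conclusion

For $J$ compatible structures, the RIP guarantee for $p$SNM needs isometry only on the structured low-rank matrices, provided that $p\le2/(J+1)$. This exponent cannot be raised. Hankel and Toeplitz matrices allow every $p\le1$. For unstructured matrices, lowering $p$ relaxes a threshold that is already positive for NNM. For tensor trains and Tucker tensors, it decides whether a dimension-free RIP guarantee exists at all.
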